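# Regularization of linear-quadratic control problems with terminal cost for almost every $L^1$-weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error estimates for control problems with an $L^1$-control cost rest on assumptions about the switching function for the given weight $\beta^*$. We ask what holds if $\beta^*$ is merely chosen outside a null set. We consider time-invariant linear systems with $n$ states, an invertible system matrix and box constraints. The terminal cost is convex and quadratic, and the running cost is linear with Lipschitz coefficients. For almost every $\beta^*$ the optimal control is unique and bang-zero-bang, and its switching set has upper box dimension at most $n/(n+1)$. Moreover, $L^2$-regularization and Euler discretization converge in $L^1$ with order $1/(n+1)$, up to a logarithmic factor. For every $n$ we construct a problem which attains both exponents on a set of weights of positive measure. The results fail in general for singular system matrices and for quadratic running costs.

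**Keywords:** Optimal Control, Bang-Bang Control, $L^1$-Minimization, Regularization, Discretization, Sard's Theorem.

## 1 Introduction

A control cost $\beta\|u\|_{L^1}$ produces optimal controls which vanish on parts of the time interval, and an additional term $\frac\alpha2\|u\|_{L^2}^2$ makes them continuous. Schneider/Alt [1], building on [2], show for linear-quadratic problems that the solutions are calm at $(\alpha,\beta)=(0,\beta^*)$ and that Euler discretization converges with order one. Following Felgenhauer [3], they assume that the switching function for $\beta^*$ has finitely many zeros, all of them interior and simple. This assumption concerns the unknown solution. The weight $\beta^*$, on the other hand, is chosen by the user. It is therefore natural to ask whether almost every choice makes such assumptions unnecessary.

Later work has weakened the assumptions. Quincampoix/Veliov [4], Haunschmied et al. [5], Seydenschwanz [6] and Preininger et al. [7] obtain Hölder estimates from a controllability index or from a bound on the order of the zeros. Wachsmuth/Wachsmuth [8] and von Daniels [9] assume a bound on the measure of the set where the switching function is small. For time-invariant systems without a running cost, the classical normality condition for fuel-optimal control (Athans/Falb [10]) bounds the order of the zeros. Once a time-dependent linear cost is present, the switching function can be arbitrarily flat, whatever the system. Domínguez Corella/Wachsmuth [11] prove that the bang-bang property is generic under linear perturbations of the cost. Their perturbations range over all of $L^\infty$, and their genericity theorem gives no rate.

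In this paper only the scalar $\beta$ is varied. If the cost is linear in the state, $\beta$ just shifts a fixed function, and Lebesgue's differentiation theorem gives the measure condition of [8] with exponent one for almost every $\beta$. With a quadratic terminal cost the adjoint state moves with $\beta$, and it can keep a zero degenerate as it moves. We determine how much is lost in this way, for problems without a quadratic running cost.

If the system is time-invariant with $n$ states and an invertible system matrix, the order of convergence for almost every $\beta^*$ is $1/(n+1)$, up to logarithms (Theorems 3 and 4). The exceptional set does not depend on the initial state or on the terminal cost. Time-varying systems are covered under a Wronskian condition. The exponent cannot be improved (Theorem 5). For $n=2$ it is attained with $C^\infty$ data on a whole interval of weights (Example 1), so the assumptions of [1] cannot be restored by perturbing $\beta^*$. To our knowledge, no rate of this kind was known before.

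The main tool is a sublevel set estimate related to Kakeya maximal functions for families of curves. For smooth families with bounded parameters, a version of its Lebesgue measure case with a loss $\delta^{-\varepsilon}$ follows from a deep theorem of Zahl [12, Theorem 1.5]. We give an elementary proof with a logarithmic loss. It uses divided differences, a standard device for sublevel sets (compare [13]), and treats exceptional sets in the manner of Kaufman [14].

## 2 Problem formulation

For $\alpha,\beta\ge0$ we consider the problem of [1],

$$
\begin{aligned}
\min\quad& \tfrac12x(t_f)^{\mathsf T}Qx(t_f)+q^{\mathsf T}x(t_f)+\int_0^{t_f}\Big(\tfrac12x^{\mathsf T}Wx+w^{\mathsf T}x+r^{\mathsf T}u\Big)\,dt+\beta\|u\|_{L^1}+\tfrac\alpha2\|u\|_{L^2}^2\\
\text{s.t.}\quad&\dot x=Ax+Bu,\qquad x(0)=a,\qquad u(t)\in U\ \text{ a.e. on }[0,t_f].
\end{aligned}
\tag{PQ$_{\alpha,\beta}$}
$$

The state has $n$ components and the control has $m$. The functions $A,B,W,w,r$ are Lipschitz continuous, and $Q$ and $W(t)$ are symmetric and positive semidefinite. The control set is $U=\{u\mid b_\ell\le u\le b_u\}$ with $b_\ell<0<b_u$ componentwise. The $L^1$-norm of a vector function is the sum of the norms of its components. Solutions exist [1, Sect. 3], and $u^{\alpha,\beta}$ denotes any one of them.

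Let $\Phi$ be the transition matrix of $A$, and let $B_i$ be the $i$-th column of $B$. Our assumptions concern only the data.

**(A1)** $W=0$.

**(A2)** There are $d\ge1$ and functions $\varphi_i\in C^d([0,t_f];\mathbb R^d)$, $i=1,\dots,m$, with
$$\det\big(\dot\varphi_i(t),\ddot\varphi_i(t),\dots,\varphi_i^{(d)}(t)\big)\ne0\qquad\text{for all }t\in[0,t_f],$$
such that each component of $t\mapsto\Phi(t_f,t)B_i(t)$ is a linear combination of the components of $\varphi_i$.

*Remark 1.* If $A$ and $B$ are constant and $\det A\neq0$, then (A2) holds with $d=n$. Indeed, let $\chi$ be the characteristic polynomial of $A$. The components of $e^{A(t_f-t)}B_i$ solve $\chi(-\frac{d}{dt})y=0$, and we take for $\varphi_i$ a fundamental system of this equation. Since $\chi(0)\ne0$, differentiation is injective on the solution space. Hence $\dot\varphi_i$ is again a fundamental system, and its Wronskian has no zeros. Controllability is not needed.

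## 3 Optimality conditions

We use the augmentation of [1, Sect. 4] and [15]. A control $u$ is represented by $v=(u_1^+,u_1^-,\dots,u_m^+,u_m^-)^{\mathsf T}$, so that $u=Mv$ with $(Mv)_i=v_{2i-1}-v_{2i}$. This representation preserves $L^1$-distances. The values of $v$ lie in the box
$$V=\{v\ge0\mid v_{2i-1}\le b_{u,i},\ v_{2i}\le-b_{\ell,i},\ i=1,\dots,m\}.$$
Let $\bar b$ be the length of its longest edge.

For a measurable $v$ with values in $V$, let $x[v]$ be the state belonging to $Mv$, and let $\lambda[v]$ solve
$$-\dot\lambda=A^{\mathsf T}\lambda+Wx[v]+w,\qquad\lambda(t_f)=Qx[v](t_f)+q .$$
We put $g[v]=M^{\mathsf T}(B^{\mathsf T}\lambda[v]+r)$. The components of $g[v]$ have a Lipschitz constant $L\ge1$ which does not depend on $v$.

With $\mathbf 1=(1,\dots,1)^{\mathsf T}$, a control is optimal if and only if its representative satisfies
$$\big(g[v](t)+\alpha v(t)+\beta\mathbf 1\big)^{\mathsf T}(y-v(t))\ge0\qquad\text{for all }y\in V\text{ and a.e. }t.\tag{1}$$
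For $\alpha>0$ this says that $v$ is the projection of $-(g[v]+\beta\mathbf 1)/\alpha$ onto $V$. Hence
$$\text{each component of }u^{\alpha,\beta}\text{ is Lipschitz continuous with constant }2L/\alpha.\tag{2}$$

Now fix $\beta^*\ge0$ and a solution $u^*$ of $(\mathrm{PQ}_{0,\beta^*})$ with representative $v^*$. Its *switching function* is $\sigma^*=g[v^*]+\beta^*\mathbf 1$. Its *switching set* is the set of times at which some component of $\sigma^*$ vanishes. The next lemma is the standard argument behind the known error estimates (compare [1, 8, 9]).

**Lemma 1.** *Let $v$ take values in $V$, let $\pi\in L^\infty$, and suppose that*
$$\big(g[v](t)+\beta^*\mathbf 1+\pi(t)\big)^{\mathsf T}(y-v(t))\ge0\qquad\text{for all }y\in V\text{ and a.e. }t.\tag{3}$$
*Then, with $\Delta x=x[v]-x[v^*]$,*
$$\sum_{i=1}^{2m}\int_0^{t_f}|\sigma_i^*|\,|v_i-v_i^*|\,dt+\Delta x(t_f)^{\mathsf T}Q\,\Delta x(t_f)\le\|\pi\|_{L^\infty}\|v-v^*\|_{L^1}.\tag{4}$$
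*For every $\delta>0$ with $\delta\ge2\|\pi\|_{L^\infty}$ we have*
$$\|v-v^*\|_{L^1}\le2\bar b\sum_{i=1}^{2m}\operatorname{meas}\{|\sigma_i^*|<\delta\}.\tag{5}$$

*Proof.* By (1), $\sigma_i^*(v_i-v_i^*)=|\sigma_i^*|\,|v_i-v_i^*|$ a.e. Integration by parts gives
$$\int_0^{t_f}(g[v]-g[v^*])^{\mathsf T}(v-v^*)\,dt=\Delta x(t_f)^{\mathsf T}Q\,\Delta x(t_f)+\int_0^{t_f}\Delta x^{\mathsf T}W\Delta x\,dt.$$
Thus the left side of (4) is at most $\int(g[v]+\beta^*\mathbf 1)^{\mathsf T}(v-v^*)\,dt$. By (3) with $y=v^*(t)$, this is at most $-\int\pi^{\mathsf T}(v-v^*)\,dt$, which proves (4).

The sum in (4) is at least $\delta\big(\|v-v^*\|_{L^1}-\bar b\sum_i\operatorname{meas}\{|\sigma_i^*|<\delta\}\big)$. The right side is at most $\frac\delta2\|v-v^*\|_{L^1}$, and (5) follows. ∎

## 4 Sublevel sets of the switching function

In Sects. 4–6 we assume (A1) and (A2). Put
$$\tilde r_i(t)=r_i(t)+B_i(t)^{\mathsf T}\int_t^{t_f}\Phi(\tau,t)^{\mathsf T}w(\tau)\,d\tau .$$
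By (A1) we have $B_i^{\mathsf T}\lambda+r_i=\tilde r_i+\lambda(t_f)^{\mathsf T}\Phi(t_f,\cdot)B_i$. By (A2), every component of a switching function for the weight $\beta$ therefore has the form
$$\beta\pm\tilde r_i(t)+p^{\mathsf T}\varphi_i(t),\qquad p\in\mathbb R^d.\tag{6}$$

We do not track how $p$ depends on $\beta$, but take the worst case:
$$\mu(\delta,\beta)=\sum_{i=1}^m\sum_{\pm}\ \sup_{p\in\mathbb R^d}\operatorname{meas}\big\{t\in[0,t_f]\ \big|\ |\beta\pm\tilde r_i(t)+p^{\mathsf T}\varphi_i(t)|<\delta\big\}.$$
This quantity is independent of $a$, $Q$, $q$ and $U$. It is nondecreasing in $\delta$, and it is lower semicontinuous in $\beta$ by Fatou's lemma. For $\beta=\beta^*$ it bounds the sum in (5).

The key observation is that $d+1$ values of the function (6) determine $\beta$, whatever $p$ is.

**Lemma 2.** *Let $\varphi$ be one of the $\varphi_i$. There are $\ell_0\in(0,1]$ and $C>0$ with the following property. If $\tau_0,\dots,\tau_d$ are distinct points in a subinterval of $[0,t_f]$ of length at most $\ell_0$, then the system*
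$$\sum_{j=0}^dc_j=1,\qquad\sum_{j=0}^dc_j\varphi(\tau_j)=0$$
*has a unique solution, and $|c_j|\le C\prod_{l\ne j}|\tau_l-\tau_j|^{-1}$.*

*Proof.* For functions $f_0,\dots,f_k$, row operations give
$$\det\big(f_j(\tau_l)\big)_{l,j=0}^k=\prod_{l<l'}(\tau_{l'}-\tau_l)\cdot\det\big(f_j[\tau_0,\dots,\tau_l]\big)_{l,j=0}^k .$$
Each divided difference $f_j[\tau_0,\dots,\tau_l]$ is a value of $f_j^{(l)}/l!$ in the convex hull of the nodes.

Apply this first to the constant $1$ and the components of $\varphi$. As $\ell_0\to0$, the last determinant approaches $\det(\dot\varphi,\dots,\varphi^{(d)})(\tau_0)/\prod_l l!$ uniformly. By (A2), for small $\ell_0$ the determinant of the system has modulus at least $c\prod_{l<l'}|\tau_{l'}-\tau_l|$ with some $c>0$.

Apply it next to the components of $\varphi$ and the nodes other than $\tau_j$. The resulting minor is bounded by a constant times the same product without the factors involving $\tau_j$. Cramer's rule completes the proof. ∎

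**Lemma 3.** *Let $0<s<1$, and let $\nu$ be a Borel measure on $\mathbb R$ with $\nu(I)\le|I|^s$ for all intervals $I$. Then for all $\delta>0$*
$$\int\mu(\delta,\beta)^{d+1}\,d\nu(\beta)\le C(1-s)^{-d}\delta^s,$$
*where $C$ depends only on $m$, $t_f$ and the $\varphi_i$.*

*Proof.* Divide $[0,t_f]$ into finitely many intervals of length at most $\ell_0$. It suffices to treat one such interval $J$, one index $i$ and one sign. Write $f=\pm\tilde r_i$, $\varphi=\varphi_i$ and
$$E(\beta,p)=\{t\in J\mid|\beta+f(t)+p^{\mathsf T}\varphi(t)|<\delta\}.$$

For $\tau\in J^{d+1}$ with distinct entries put $R(\tau)=\sum_jc_jf(\tau_j)$ and $\Lambda(\tau)=\sum_j|c_j|$, with $c_j$ from Lemma 2. These are continuous functions of $\tau$, and
$$\beta+R(\tau)=\sum_{j=0}^dc_j\big(\beta+f(\tau_j)+p^{\mathsf T}\varphi(\tau_j)\big)\qquad\text{for all }\beta\text{ and }p.\tag{7}$$
If all $\tau_j$ lie in $E(\beta,p)$, then $|\beta+R(\tau)|<\delta\Lambda(\tau)$. This inequality does not involve $p$, so
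$$\sup_p\big(\operatorname{meas}E(\beta,p)\big)^{d+1}\le\operatorname{meas}\big\{\tau\in J^{d+1}\ \big|\ |\beta+R(\tau)|<\delta\Lambda(\tau)\big\}.$$

By Tonelli's theorem, the $\nu$-integral of the right side is at most
$$\int_{J^{d+1}}(2\delta\Lambda)^s\,d\tau\le C\delta^s\sum_{j=0}^d\int_{J^{d+1}}\prod_{l\ne j}|\tau_l-\tau_j|^{-s}\,d\tau\le C(d+1)\,\delta^s\Big(\frac2{1-s}\Big)^d.\qquad∎$$

We now introduce
$$\omega(\delta)=\delta^{1/(d+1)}(1+|\ln\delta|)^2,\qquad\omega(0)=0,\qquad K(\beta)=\sup_{\delta>0}\frac{\mu(\delta,\beta)}{\omega(\delta)}.$$
Note that $\omega(c\delta)\le\omega(c)\,\omega(\delta)$.

**Theorem 1.** *Let (A1) and (A2) hold.*

(a) *The function $K^{d+1}$ is locally integrable. In particular, $K(\beta)<\infty$ for almost every $\beta$.*

(b) *For $0<\kappa<1/(d+1)$, the set $Z_\kappa=\{\beta\mid\sup_{\delta>0}\delta^{-\kappa}\mu(\delta,\beta)=\infty\}$ has Hausdorff dimension at most $(d+1)\kappa$.*

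*Proof.* (a) Lebesgue measure on an interval $I_0$ of length one satisfies the hypothesis of Lemma 3 for every $s\in(0,1)$. For $\delta\le1/4$ we choose $s=1-1/|\ln\delta|$ and obtain
$$\int_{I_0}\mu(\delta,\beta)^{d+1}\,d\beta\le C\delta|\ln\delta|^d.\tag{8}$$
Since $\mu$ is bounded and monotone in $\delta$,
$$K(\beta)^{d+1}\le C+C\sum_{j\ge2}2^jj^{-2d-2}\mu(2^{-j},\beta)^{d+1}.$$
By (8), the integral of the $j$-th term over $I_0$ is at most $Cj^{-d-2}$, which is summable.

(b) The set $Z_\kappa$ is a Borel set. Suppose that its dimension exceeds some $s\in((d+1)\kappa,1)$. Frostman's lemma [16, Theorem 8.8] then gives a nonzero measure $\nu$ carried by $Z_\kappa$ with $\nu(I)\le|I|^s$. By Lemma 3, the series $\sum_{j\ge0}\big(2^{j\kappa}\mu(2^{-j},\beta)\big)^{d+1}$ has a finite $\nu$-integral. But it diverges at every point of $Z_\kappa$, a contradiction. ∎

## 5 Uniqueness of solutions

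**Theorem 2.** *Let (A1) and (A2) hold. There is a countable set $\mathcal N$, independent of $a$, $Q$, $q$ and $U$, such that for $\beta^*\ge0$ with $\beta^*\notin\mathcal N$ Problem $(\mathrm{PQ}_{0,\beta^*})$ has a unique solution. This solution satisfies $u_i^{0,\beta^*}(t)\in\{b_{\ell,i},0,b_{u,i}\}$ a.e.*

*If $K(\beta^*)<\infty$, then $\beta^*\notin\mathcal N$, and the switching set has upper box dimension at most $d/(d+1)$.*

*Proof.* Let $\mathcal N$ consist of those $\beta$ for which some function (6) vanishes on a set of positive measure. Fix $J$, $i$ and the sign as in the proof of Lemma 3. By (7), zero sets in $J$ which belong to different values of $\beta$ have at most $d$ points in common. A family of sets of positive measure with pairwise finite intersections is countable. Hence $\mathcal N$ is countable.

For $\beta^*\notin\mathcal N$ no component of $\sigma^*$ vanishes on a set of positive measure. Then (1) gives the bang-zero-bang property, and (4) with $\pi=0$ gives uniqueness.

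If $K(\beta^*)<\infty$, then $\mu(\delta,\beta^*)\to0$ as $\delta\to0$, so $\beta^*\notin\mathcal N$. The open $\delta$-neighborhood of the switching set in $[0,t_f]$ is contained in $\bigcup_i\{|\sigma_i^*|<L\delta\}$. Its measure is thus at most $K(\beta^*)\,\omega(L\delta)$, which gives the bound on the dimension. ∎

## 6 Regularization and discretization

**Theorem 3.** *Let (A1) and (A2) hold. For every $\beta^*\ge0$ with $K(\beta^*)<\infty$, hence for almost every $\beta^*\geq 0$, and for all $\alpha,\beta\ge0$ we have*
$$\|u^{\alpha,\beta}-u^{0,\beta^*}\|_{L^1}\le c_1K(\beta^*)\,\omega\big(\alpha+|\beta-\beta^*|\big).$$
*The constant $c_1$ depends only on $\bar b$ and $d$.*

*Proof.* Let $\varepsilon=\alpha+|\beta-\beta^*|$. The case $\varepsilon=0$ is covered by Theorem 2. By (1), the representative $v$ of $u^{\alpha,\beta}$ satisfies (3) with $\pi=\alpha v+(\beta-\beta^*)\mathbf 1$. Taking $\delta=2(1+\bar b)\varepsilon$ in (5), we obtain
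$$\|u^{\alpha,\beta}-u^{0,\beta^*}\|_{L^1}\le2\bar b\,\mu(\delta,\beta^*)\le2\bar b\,\omega(2+2\bar b)\,K(\beta^*)\,\omega(\varepsilon).\qquad∎$$

For the discretization let $h=t_f/N$ and $t_j=jh$. As in [1], the system equation is replaced by
$$x_{j+1}=x_j+h\big(A(t_j)x_j+B(t_j)u_j\big),\qquad x_0=a,$$
and all integrals in the cost are replaced by left rectangle sums. We denote by $u_h^{\alpha,\beta}$ any discrete optimal control, extended as a step function.

**Theorem 4.** *Let (A1) and (A2) hold, and let $\beta^*\ge0$ satisfy $K(\beta^*)<\infty$. Then for all $N$ and all $\alpha,\beta\ge0$*
$$\|u_h^{\alpha,\beta}-u^{0,\beta^*}\|_{L^1}\le c_2K(\beta^*)\,\omega\big(h+\alpha+|\beta-\beta^*|\big),$$
*where $c_2$ is independent of $N$, $\alpha$, $\beta$ and $\beta^*$. In particular, for fixed $c_\alpha\ge0$ and $c_\beta$, the choice $\alpha=c_\alpha h$, $\beta=\beta^*+c_\beta h\geq 0$ gives an error $O\big(h^{1/(d+1)}|\ln h|^2\big)$.*

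*Proof.* Let $v_h$ be the representative of $u_h^{\alpha,\beta}$, with value $v_j$ on $[t_j,t_{j+1})$. Define
$$\lambda_N=Qx_N+q,\qquad\lambda_j=\lambda_{j+1}+h\big(A(t_j)^{\mathsf T}\lambda_{j+1}+w(t_j)\big).$$
The discrete optimality conditions state that for all $y\in V$
$$\Big(M^{\mathsf T}\big(B(t_j)^{\mathsf T}\lambda_{j+1}+r(t_j)\big)+\alpha v_j+\beta\mathbf 1\Big)^{\mathsf T}(y-v_j)\ge0 .$$

The data are Lipschitz continuous, and $v_h$ is bounded and constant on each cell. So the local errors of both recursions are $O(h^2)$, and the discrete Gronwall lemma gives
$$|x_j-x[v_h](t_j)|+|\lambda_j-\lambda[v_h](t_j)|\le Ch,$$
with $C$ independent of $v_h$. Hence $v_h$ satisfies (3) with $\|\pi\|_{L^\infty}\le C(h+\alpha+|\beta-\beta^*|)$. We conclude as in Theorem 3. ∎

*Remark 2.* If $\beta^*\notin Z_\kappa$, the same proofs give both estimates with $K(\beta^*)\,\omega(\delta)$ replaced by a multiple of $\delta^\kappa$. So the order $\kappa$ holds outside a set of dimension at most $(d+1)\kappa$, and some positive order holds outside a set of dimension zero.

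*Remark 3.* For smooth costs there is a short explanation of the exponent. In the setting of Remark 1 let $\tilde r_i\in C^{n+1}$. Applying $\chi(-\frac d{dt})$ to (6) gives $\chi(0)\beta\pm\chi(-\frac d{dt})\tilde r_i$. If (6) and its first $n+1$ derivatives vanish at a point, then $\beta$ is a critical value of the $C^1$ function $\mp\chi(-\frac d{dt})\tilde r_i/\chi(0)$. By Sard's theorem, for almost every $\beta$ all zeros have multiplicity at most $n+1$. Theorem 1 retains the corresponding exponent when $r$ has none of these derivatives.

## 7 Sharpness of the estimates

Taking the supremum over $p$ in Sect. 4 may seem wasteful, since only one $p$ is optimal for each $\beta$. The next theorem shows that the optimal $p$ can be nearly the worst one for a set of weights of positive measure.

**Theorem 5.** *Let $n\ge1$, $m=1$, $t_f=\ln4$, $U=[-1,1]$, and*
$$A=-\operatorname{diag}(1,\dots,n),\qquad B=(1,\dots,1)^{\mathsf T},\qquad W=0,\qquad w=0,\qquad a=0.$$
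*There are a positive definite $Q$, a vector $q$, a Lipschitz function $r$ and a set $\mathcal B\subset(0,\infty)$ of positive measure with the following property. For each $\beta^*\in\mathcal B$ the solution $u^{0,\beta^*}$ is unique, and there is $c>0$ such that:*

(a) *For all small $h=t_f/N$, every step function $u_h$ on the uniform grid satisfies*
$$\|u_h-u^{0,\beta^*}\|_{L^1}\ge c\,h^{1/(n+1)}|\ln h|^{-3}.$$

(b) *For all small $\alpha>0$ and all $\beta\ge0$,*
$$\|u^{\alpha,\beta}-u^{0,\beta^*}\|_{L^1}\ge c\,\alpha^{1/(n+1)}|\ln\alpha|^{-5}.$$

(c) *The switching set has box dimension $n/(n+1)$.*

*Proof.* Put $k=n+1$. We use the variable $z=e^{t-t_f}\in Z=[\frac14,1]$ and the vector $\psi(z)=(1,z,\dots,z^{n-1})^{\mathsf T}$. Then
$$x(t_f)=\int_Z\psi u\,dz,\qquad B^{\mathsf T}\lambda=z\,\lambda(t_f)^{\mathsf T}\psi(z).$$
Define $p(\zeta)\in\mathbb R^n$ by the polynomial identity
$$(\zeta-z)^k=\zeta^k+z\,p(\zeta)^{\mathsf T}\psi(z)+(-z)^k.\tag{9}$$

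We will take $r=(-z)^k-G(z)^k$, where $G\ge0$ and $G^k$ is Lipschitz continuous. Let $\frac58<\zeta<\frac78$. If $\beta=\zeta^k$ and $\lambda(t_f)=p(\zeta)$, the two components of the switching function are
$$\sigma_1=(\zeta-z)^k-G(z)^k,\qquad\sigma_2=2\zeta^k-\sigma_1>0.$$
By (1), the indicator function $u_\zeta$ of $\{\sigma_1<0\}$ therefore solves $(\mathrm{PQ}_{0,\zeta^k})$, provided that
$$Q\int_Z\psi u_\zeta\,dz+q=p(\zeta).\tag{10}$$
In Step 1 we create many switches near $z=\zeta$. In Step 2 we add $n$ further switches, which enforce (10) for an interval of $\zeta$.

*Step 1: A family of tents.* For $j\ge j_0$ let
$$\ell_j=2^{-j}j^{-2},\qquad H_j=\ell_j^{1/k},\qquad G_j(z)=H_j\Big(1-\frac{\operatorname{dist}(z,2^{-j}\mathbb Z)}{\ell_j}\Big)_+,$$
and put $G_*=\sup_jG_j$. Each $G_j^k$ has Lipschitz constant $k$, and hence so has $G_*^k$.

We choose $j_0$ so large that $2^{-j}\le H_j\le\frac18$ for $j\ge j_0$ and that $F=\{G_*=0\}$ meets $(\frac58,\frac78)$ in a set of positive measure. This is possible because $\{G_j>0\}$ has density $2j^{-2}$. Fix a density point $\zeta_0\in(\frac58,\frac78)$ of $F$.

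For $\frac58<\zeta<\frac78$ let
$$S(\zeta)=\{z\in Z\mid(\zeta-z)^k<G_*(z)^k\}\subset(\tfrac12,1],\qquad X(\zeta)=\int_{S(\zeta)}\psi\,dz.$$
We claim that $X$ is Lipschitz continuous. The set $S(\zeta)$ is the union of the sets
$$S_j(\zeta)=\{z\in Z\mid|z-\zeta|<G_j(z)\}$$
and, if $k$ is odd, of $(\zeta,1]$.

If $z\in S_j(\zeta)\,\triangle\,S_j(\zeta')$, then $G_j(z)>0$ and one of the numbers $z\pm G_j(z)$ lies between $\zeta$ and $\zeta'$. On each flank of a tent, these two maps are affine with slope of modulus at least $H_j/\ell_j-1\ge H_j/(2\ell_j)$. They attain a given value only on tents whose center is within $H_j$ of that value. There are at most $3H_j2^j$ such tents, each with two flanks. The change of variables formula gives
$$\operatorname{meas}\big(S_j(\zeta)\triangle S_j(\zeta')\big)\le2\cdot6H_j2^j\cdot\frac{2\ell_j}{H_j}\,|\zeta-\zeta'|=24j^{-2}|\zeta-\zeta'|.$$
Summing over $j$ proves the claim.

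*Step 2: The terminal condition.* Fix $\frac14<\bar y_1<\dots<\bar y_n<\frac12$. For $y$ near $\bar y$, and with $y_0=\frac14$, let
$$T(y)=(y_{n-1},y_n)\cup(y_{n-3},y_{n-2})\cup\cdots,\qquad Y(y)=\int_{T(y)}\psi\,dz.$$
Then $\partial Y/\partial y_i=\varepsilon_i\psi(y_i)$ with $\varepsilon_i=(-1)^{n-i}$. By Vandermonde's determinant, $Y$ is a diffeomorphism near $\bar y$.

Put $\gamma=-p'(\zeta_0)$ and $\bar\psi=\sum_i\psi(\bar y_i)$. Differentiating (9) with respect to $\zeta$ gives
$$\bar y_i\,\gamma^{\mathsf T}\psi(\bar y_i)=k\big(\zeta_0^n-(\zeta_0-\bar y_i)^n\big)>0,$$
so $\gamma^{\mathsf T}\bar\psi>0$. As in the BFGS update, the matrix
$$Q_0=\mathrm{Id}-\frac{\bar\psi\bar\psi^{\mathsf T}}{\bar\psi^{\mathsf T}\bar\psi}+\frac{\gamma\gamma^{\mathsf T}}{\gamma^{\mathsf T}\bar\psi}$$
is then positive definite and satisfies $Q_0\bar\psi=\gamma$.

With $\theta>0$ to be chosen, set $Q=\theta Q_0$ and $q=p(\zeta_0)-Q\big(Y(\bar y)+X(\zeta_0)\big)$. Near $\zeta_0$ the equation
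$$Q\big(Y(y(\zeta))+X(\zeta)\big)+q=p(\zeta)\tag{11}$$
defines a Lipschitz function $y(\zeta)$ with $y(\zeta_0)=\bar y$. Almost everywhere,
$$\theta\,y'(\zeta)=DY(y(\zeta))^{-1}\big(Q_0^{-1}p'(\zeta)-\theta X'(\zeta)\big).$$
Here $X'$ is bounded, and $DY(\bar y)^{-1}Q_0^{-1}p'(\zeta_0)=-(\varepsilon_1,\dots,\varepsilon_n)^{\mathsf T}$.

We choose first $\theta$ small, and then a small interval $I=[\zeta_-,\zeta_+]\subset(\frac58,\frac78)$ with $\zeta_0$ in its interior. In this way we achieve that $\theta\varepsilon_iy_i'\le-\frac12$ a.e. on $I$, and that the intervals $y_i(I)$ are pairwise disjoint and lie in $(\frac14,\frac12)$.

The functions $y_n,y_{n-1},\dots$ are thus bi-Lipschitz and alternately decreasing and increasing. Hence there is a Lipschitz function $\eta:Z\to I$ with $\eta(y_i(\zeta))=\zeta$ for $\zeta\in I$ which is constant on each of the remaining intervals. It equals $\zeta_-$ on $[\frac12,1]$. For $\zeta_-<\zeta<\zeta_+$ we have $\{\eta>\zeta\}=T(y(\zeta))$ up to a null set.

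Now define
$$G(z)=\max\{G_*(z),\ \eta(z)-z\}.$$
Then $G^k$ is Lipschitz continuous. Let $\zeta_-<\zeta<\zeta_+$. For $z\le\zeta$, the inequality $\sigma_1<0$ means that $z\in S(\zeta)$ or $\eta(z)>\zeta$. For $z>\zeta$ we have $G=G_*$. So up to a null set, $\{\sigma_1<0\}$ is the disjoint union of $S(\zeta)$ and $T(y(\zeta))$. Therefore (11) is the required identity (10).

*Step 3: Lower bounds.* Let $\mathcal B$ be the set of all $\beta^*=\zeta^k$ such that $\zeta\in(\zeta_-,\zeta_+)$ is a density point of $F$ and $K(\beta^*)<\infty$. By Remark 1 and Theorem 1, $\mathcal B$ has positive measure. For $\beta^*\in\mathcal B$ the unique solution is $u_\zeta$.

Given a small $h$, choose $j$ with $h/32<2^{-j}\le h/16$, and let $\Omega=[\zeta-H_j/2,\zeta]$. In the variable $z$ the grid cells have lengths between $h/4$ and $h$. Since $H_j/h\to\infty$, at least $H_j/(4h)$ cells lie in $\Omega$.

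Each of these cells contains an interval of length $\ell_j$ centered at a point of $2^{-j}\mathbb Z$. In its interior $G_j>H_j/2\ge|\zeta-z|$, so $u_\zeta=1$ there. On the other hand, $u_\zeta=0$ on $F\cap\Omega$.

Call a cell in $\Omega$ *good* if it meets $F$ in measure at least $h/8$. The number of the other cells in $\Omega$ is at most $8\operatorname{meas}(\Omega\setminus F)/h$. This is $o(H_j/h)$ because $\zeta$ is a density point. For small $h$ there are therefore at least $H_j/(8h)$ good cells.

On a good cell, $u_\zeta$ takes each of the values $0$ and $1$ on a set of measure at least $\ell_j$. Since $dt\ge dz$, this is also true in the variable $t$. Thus every constant has $L^1$-distance at least $\ell_j$ from $u_\zeta$ on that cell. Using $\ell_j\ge h/(32j^2)$, we obtain
$$\|u_h-u_\zeta\|_{L^1}\ge\frac{H_j\ell_j}{8h}\ge\frac{H_j}{256j^2}\ge c\,h^{1/k}|\ln h|^{-2-2/k},$$
which proves (a).

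For (b), choose $N$ such that $h$ lies between $\frac12\alpha|\ln\alpha|^{-3}$ and $\alpha|\ln\alpha|^{-3}$. By (2), on each cell $u^{\alpha,\beta}$ has $L^1$-distance at most $2Lh^2/\alpha$ from a constant. For small $\alpha$ this is at most $\ell_j/2$, since $j\le C|\ln\alpha|$. Hence half of the preceding lower bound remains valid for $u^{\alpha,\beta}$, and (b) follows.

Finally, each good cell contains a zero of $\sigma_1$, and there are at least $c\,h^{-n/(n+1)}|\ln h|^{-1}$ good cells. Together with Theorem 2 this proves (c). ∎

The exponents of Theorems 2–4 are therefore optimal. We do not know the optimal power of the logarithm, or the optimal dimension bound in Theorem 1(b). We close with three examples. The first shows that the loss of order one is not caused by rough data. The other two show that neither (A1) nor (A2) can be dropped.

*Example 1 (Smooth data).* Carry out Step 2 with $n=2$, $G_*=0$ and $\zeta_0=\frac34$. Then $X$ and $y$ are analytic. For $\zeta=\zeta_0$ the zeros of $\sigma_1$ are $\bar y_1$, $\bar y_2$ and $\zeta_0$, and $r$ is smooth near these points. Replace $r$ by a uniformly close $C^\infty$ function which agrees with it near them. For $\zeta$ close to $\zeta_0$ this changes no signs, so $u_\zeta$ remains optimal. The function $\sigma_1$ has two simple zeros, and it equals $(\zeta-z)^3$ near the third zero.

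For all $\beta^*=\zeta^3$ in an interval, the error $E=\|u^{\alpha,\beta^*}-u^{0,\beta^*}\|_{L^1}$ then satisfies
$$c\,\alpha^{1/3}\le E\le C\alpha^{1/3}\qquad\text{for small }\alpha>0.$$

The upper bound is (5). For the lower bound note that $E>0$ by (2). By (4), the terminal values of the two adjoint states differ by at most $C\sqrt{\alpha E}$. Let $t^*$ be the time of the triple zero. There are $t_-\in[t^*-8E,t^*]$ and $t_+\in[t^*,t^*+8E]$ with $u^{\alpha,\beta^*}(t_-)\le\frac14$ and $u^{\alpha,\beta^*}(t_+)\ge\frac34$, since otherwise the error would be at least $2E$.

By (1), the function $\beta^*+B^{\mathsf T}\lambda+r$ of the regularized problem decreases by at least $\alpha/2$ between $t_-$ and $t_+$. Comparing it with $(\zeta-z)^3$ gives
$$\alpha/2\le CE^3+CE\sqrt{\alpha E},$$
and hence $E^3\ge c\alpha$.

*Example 2 (Singular system matrix).* Let $\dot x=u$, $x(0)=0$ and $|u|\le1$ on $[0,1]$, with cost $\frac12(x(1)-1)^2+\beta\|u\|_{L^1}$. Here (A1) holds. For every $\beta\in(0,1)$, all controls with $0\le u\le1$ and $\int_0^1 u\,dt=1-\beta$ are optimal, so Theorem 2 fails. The rocket car of [1] also has a singular system matrix and is not covered by our results.

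*Example 3 (Quadratic running cost).* Let $\dot x=-x+u$, $x(0)=0$ and $|u|\le1$ on $[0,2]$, so that (A2) holds. Let $W=Q=1$ and $r=0$. Given a measurable $\bar u:[0,2]\to[\frac12,1]$, define $w$ and $q$ by
$$\dot w+w=-\bar u,\qquad w(0)=0,\qquad q=w(2).$$

For $0<\beta\le\frac14$ the function $w+\beta$ has a first zero $t_\beta<1$. Let $u=0$ before $t_\beta$ and $u=\bar u-\beta$ afterwards. Then $x+w+\beta$ lies in $[0,\beta]$ and vanishes after $t_\beta$. The adjoint equation gives
$$\lambda(t)+\beta=\int_t^2e^{t-\tau}\big(x(\tau)+w(\tau)+\beta\big)\,d\tau.$$
This lies in $[0,\beta]$ and vanishes after $t_\beta$ as well. So (1) holds, and $u$ is the solution, which is unique because $W>0$. Thus $u^{0,\beta}=\bar u-\beta$ on $[1,2]$ for all $\beta\in(0,\frac14]$.

Now let $\rho$ be any positive function with $\rho(\alpha)\to0$ as $\alpha\to0$, and choose $\alpha_j\to0$ with $\rho(\alpha_j)\le4^{-j}$. The constant $L$ in (2) can be taken independent of $\bar u$. Split $[1,2]$ into intervals of lengths $2^{-j}$, $j\ge1$. On the $j$-th interval let $\bar u$ alternate between $\frac12$ and $1$ so rapidly that its $L^1$-distance from every function with Lipschitz constant $2L/\alpha_j$ is at least $2^{-j}/8$. Then
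$$\|u^{\alpha_j,\beta}-u^{0,\beta}\|_{L^1}\big/\rho(\alpha_j)\to\infty\qquad\text{for every }\beta\in(0,\tfrac14].$$
Without (A1), therefore, no rate of convergence holds for almost every weight in general.

## References

1. Schneider, C., Alt, W.: Regularization of linear-quadratic control problems with $L^1$-control cost. In: System Modeling and Optimization (CSMO 2013). Springer (2014) 296–305
2. Alt, W., Schneider, C.: Linear-quadratic control problems with $L^1$-control cost. Optimal Control Applications and Methods **36** (2015) 512–534
3. Felgenhauer, U.: On stability of bang-bang type controls. SIAM Journal on Control and Optimization **41** (2003) 1843–1867
4. Quincampoix, M., Veliov, V.M.: Metric regularity and stability of optimal control problems for linear systems. SIAM Journal on Control and Optimization **51** (2013) 4118–4137
5. Haunschmied, J.L., Pietrus, A., Veliov, V.M.: The Euler method for linear control systems revisited. In: Large-Scale Scientific Computing. Springer (2014) 90–97
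6. Seydenschwanz, M.: Convergence results for the discrete regularization of linear-quadratic control problems with bang-bang solutions. Computational Optimization and Applications **61** (2015) 731–760
7. Preininger, J., Scarinci, T., Veliov, V.M.: Metric regularity properties in bang-bang type linear-quadratic optimal control problems. Set-Valued and Variational Analysis **27** (2019) 381–404
8. Wachsmuth, G., Wachsmuth, D.: Convergence and regularization results for optimal control problems with sparsity functional. ESAIM: Control, Optimisation and Calculus of Variations **17** (2011) 858–886
9. von Daniels, N.: Tikhonov regularization of control-constrained optimal control problems. Computational Optimization and Applications **70** (2018) 295–320
10. Athans, M., Falb, P.L.: Optimal Control. McGraw-Hill (1966)
11. Domínguez Corella, A., Wachsmuth, G.: Stability and genericity of bang-bang controls in affine problems. arXiv:2307.05418
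12. Zahl, J.: On maximal functions associated to families of curves in the plane. arXiv:2307.05894
13. Carbery, A., Christ, M., Wright, J.: Multidimensional van der Corput and sublevel set estimates. Journal of the American Mathematical Society **12** (1999) 981–1015
14. Kaufman, R.: On Hausdorff dimension of projections. Mathematika **15** (1968) 153–155
15. Vossen, G., Maurer, H.: On $L^1$-minimization in optimal control and applications to robotics. Optimal Control Applications and Methods **27** (2006) 301–321
16. Mattila, P.: Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press (1995)
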